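\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\def\wh{\widehat}
\def\wt{\widetilde}
\def\cF{\mathcal{F}}
\def\cR{\mathcal{R}}
\def\cB{\mathcal{B}}
\def\cO{\mathcal{O}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{\textbf{\Large Fixed-Width Estimation of the Gini Index under Pareto-Type Tails with Infinite Variance:\\ The Optimal Fixed Sample Size Can Be Beaten but Not Matched}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sequential fixed-width confidence interval is traditionally judged by whether its sample size $N$ is asymptotic to $C$, the fixed sample size one would choose if the distribution were known. We show that this criterion breaks down for the Gini index when incomes have a regularly varying tail with exponent strictly between 1 and 2. No stopping rule has $N/C\to1$ in probability for all such distributions, even if the exponent is known. Yet for every $\rho>0$ there is one stopping rule under which, for all of them, the usual interval around the sample Gini index has at least the nominal asymptotic coverage and $\limsup E(N)/C\le\rho$. The same rule is asymptotically consistent and first order efficient in the nondegenerate finite variance case. The ratio zero cannot be attained throughout the class, and for exponents above 2 no ratio below one can. We also find the least expected sample size, up to constant factors, when the exponent lies in a known compact subset of $(1,2)$ and the departure from a Pareto tail has a known bound that decreases at most polynomially.

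\medskip
\noindent\textbf{KeyWords:} Asymptotic efficiency, fixed width confidence interval, Gini index, regular variation, and stopping rule.\\
\noindent\textbf{Classification:} 62L12, 62G32, 62G15, 60G40 and 91B82.
\end{abstract}

\section{Introduction}
\label{s:intro}
The cost of measuring inequality by a survey depends on how many households must be interviewed. Let $X_1,X_2,\ldots$ be independent nonnegative incomes with distribution $F$ and mean $\mu\in(0,\infty)$. The Gini index and its usual estimator are
\begin{equation}
G_F=\frac{E|X_1-X_2|}{2\mu}=1-\frac{\nu}{\mu},\qquad \wh G_n=1-\frac{\wh\nu_n}{\bar X_n},
\end{equation}
where $\bar X_n$ is the sample mean and
\[
\nu=E\min(X_1,X_2),\qquad \wh\nu_n=\binom n2^{-1}\sum_{1\le i<j\le n}\min(X_i,X_j).
\]
We put $\wh G_n=0$ if $\bar X_n=0$. The problem is to estimate $G_F$ within a margin $d$, with probability $1-\alpha$, from as few observations as possible.

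\citet{CD} treated this problem in the framework of \citet{CR}. One computes the fixed sample size $C$ that would be needed if $F$ were known, and looks for a stopping rule $N_d$ with $N_d/C\to1$, $E(N_d)/C\to1$ and limiting coverage $1-\alpha$ as $d\downarrow0$. They gave such a rule under a fourth moment condition and a condition on negative moments. \citet{SCH} extend the approach to complex survey designs. The benchmark $C$ has a classical justification: for a normal mean with known variance, sequential sampling cannot improve on a fixed sample size \citep{SW}.

Top incomes, however, have approximately Pareto tails, and the estimated exponent is often below 2 \citep{APS}. The variance is then infinite and $\wh G_n$ has a stable limit; see \citet{FTC}. For means, the general theory of \citet{GW} was recently extended by \citet{BGY}, who obtain asymptotically valid fixed-width intervals under infinite variance by self-normalization and subsampling. Their sample size is of the same order as the fixed one, and the ratio of the two has a random limit. Two questions remain. Can a better rule remove this randomness? And is $C$ still the least number of observations needed?

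We answer both in the negative for regularly varying tails with exponent in $(1,2)$. No stopping rule has $N_d/C\to1$ throughout the class. In fact, for every valid procedure there are distributions under which $N_d/C$ exceeds any given bound with probability bounded away from zero. On the other hand, the expected sample size can be made asymptotically smaller than any prescribed fraction of $C$, for the whole class at once. This needs no assumption beyond regular variation, and the interval is still $\wh G_{N_d}\pm d$, computed from all the data. Only the time of stopping changes. When a bound on the departure from a Pareto tail is available, we identify the order of the sample size that should replace $C$. It can be smaller than $C$ by a power of $d$.

Several ingredients are borrowed. Estimating a mean by extrapolating a fitted tail is due to \citet{Peng}, who used the estimator of \citet{Hill}; see also \citet{Joh} and, for inequality indexes, \citet{CF}. That work concerns modified estimators in fixed samples, and its limit theory rests on second order tail conditions. Perturbing a Pareto tail to get lower bounds goes back to \citet{HW}; see also \citet{Drees} and \citet{Novak}, who treat tail parameters in fixed samples. The difference between uniform bounds and bounds at a fixed distribution is studied by \citet{BLZ}. We pass from one to the other by the category argument behind the uniform boundedness principle. The last stage of our rule is a form of sampling to a foregone conclusion \citep{Ans}, where the conclusion is supplied by a more accurate estimator.

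Section 2 defines the models and the two sample sizes to be compared. Section 3 gives the procedure and its properties. Section 4 gives the bounds that all procedures must obey, and Section 5 contains some remarks. The proofs are in the appendix.

\section{Problem Statement and Optimal Sample Size}
A \emph{procedure} is a family $(N_d,T_d)$, $d>0$. Here $N_d$ is a stopping time, almost surely finite under each distribution considered, and $T_d$ is computed from the first $N_d$ observations. Independent randomization is allowed. The \emph{coverage} is $P_F(|T_d-G_F|\le d)$. A procedure is \emph{valid} on a class if
\begin{equation}
\liminf_{d\downarrow0}P_F(|T_d-G_F|\le d)\ge1-\alpha\quad\text{for each $F$ in the class}.
\end{equation}
Throughout, $\alpha\in(0,1)$ is fixed and $\lambda=\nu/\mu^2=(1-G_F)/\mu$.

If $E(X^2)<\infty$, then $\sqrt n(\wh G_n-G_F)$ is asymptotically normal with variance
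\[
\xi^2=\operatorname{Var}\varphi(X),\qquad \varphi(x)=\lambda x-\frac2\mu E\min(x,X).
\]
For $\xi>0$ the optimal fixed sample size is $C_d=z_{\alpha/2}^2\xi^2/d^2$, where $z_{\alpha/2}$ is the upper $\alpha/2$ normal quantile.

Let $U(t)=\inf\{x:F(x)\ge1-1/t\}$, $t>1$, be the income threshold of the richest fraction $1/t$. Let $\cR_\gamma$ be the class of all $F$ for which $U$ is regularly varying with index $\gamma>0$. Equivalently, $1-F(x)$ is $x^{-1/\gamma}$ times a slowly varying function, so the Pareto exponent is $1/\gamma$.

Suppose $F\in\cR_\gamma$ with $1/2<\gamma<1$. Then $n(\bar X_n-\mu)/U(n)$ converges in law to the centered stable variable $Z_\gamma$ whose L\'evy measure lives on $(0,\infty)$ and gives mass $x^{-1/\gamma}$ to $(x,\infty)$. Since $\min(X_1,X_2)$ has finite variance, the error of $\wh\nu_n$ is negligible, and $n(\wh G_n-G_F)/U(n)$ converges to $\lambda Z_\gamma$. Define $q_\gamma$ by $P(|Z_\gamma|\le q_\gamma)=1-\alpha$. It is positive and continuous in $\gamma$. The optimal fixed sample size is now
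\begin{equation}
C_d=\sup\{t:q_\gamma\lambda U(t)/t\ge d\}=d^{-1/(1-\gamma)+o(1)}.
\end{equation}
Indeed, if $n/C_d\to r\in(0,\infty)$, then
\begin{equation}
P(|\wh G_n-G_F|\le d)\to P(|Z_\gamma|\le q_\gamma r^{1-\gamma}),
\label{fixed}
\end{equation}
and this limit is at least $1-\alpha$ exactly when $r\ge1$.

We next quantify the departure from a Pareto tail. Fix $\Gamma=[\gamma_0,\gamma_1]\subset(1/2,1)$ and $b\ge0$, and put
\[
\kappa=\tfrac12\min(\gamma_0-\tfrac12,\,1-\gamma_1)\le\tfrac18.
\]
A \emph{tolerance} is a nonincreasing function $\eta:[1,\infty)\to(0,\kappa]$ such that $\eta(st)\ge s^{-b}\eta(t)$ for $s,t\ge1$. It is necessarily continuous. For $t_0\ge2$, let $\cF(\eta,t_0)$ consist of all $F$ such that $U(t_0)>0$ and, for some $\gamma\in\Gamma$,
\begin{equation}
\left|\log\frac{U(st)}{U(t)}-\gamma\log s\right|\le\eta(t)(1+\log s)\qquad(t\ge t_0,\ s\ge1).
\label{tail}
\end{equation}
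Nothing is assumed about incomes below $U(t_0)$, and atoms are allowed. A constant tolerance is allowed too. By Potter's bounds \citep[Proposition B.1.9]{dHF}, if $\gamma\in\Gamma$ and $\eta$ is any constant tolerance, however small, then each $F\in\cR_\gamma$ lies in $\cF(\eta,t_0)$ for some $t_0$.

The sample size that will replace $C_d$ is $n_d^*=n_d^*(F)$, defined for small $d$ by
\begin{equation}
w(t)=\frac{\lambda\eta(t)U(t)}{t},\qquad t_d=\sup\{t:w(t)\ge d\},\qquad n_d^*=\frac{t_d}{\eta(t_d)^2}.
\label{nstar}
\end{equation}
Here $w(t)$ is the order of the error in the Gini index caused by treating the richest fraction $1/t$ as exactly Pareto. If $\eta$ is constant and $F\in\cR_\gamma$, regular variation gives $t_d/C_d\to(\eta/q_\gamma)^{1/(1-\gamma)}$, and so
\begin{equation}
\frac{n_d^*}{C_d}\to q_\gamma^{-1/(1-\gamma)}\,\eta^{(2\gamma-1)/(1-\gamma)}.
\label{ratio}
\end{equation}
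The exponent of $\eta$ is positive because $\gamma>1/2$. If instead $\eta(t)=\kappa t^{-b}$ with $b>0$, then \eqref{tail} implies $U(t)\asymp t^\gamma$, and
\[
n_d^*\asymp d^{-(1+2b)/(1+b-\gamma)}.
\]
For example, with Pareto exponent $3/2$ and $b=1$, we have $C_d\asymp d^{-3}$ and $n_d^*\asymp d^{-9/4}$.

\section{The Sequential Estimation Procedure}
Under infinite variance, most of the error of $\wh G_n$ comes from the few largest incomes. The rest of the upper tail shows whether these are too large or too small, so the error is to a large extent observable. As sampling continues, the error changes sign, and it can move downward only in small steps. The rule below estimates the error and waits until it is close to zero.

\subsection{Implementation and Characteristics}
\label{s:rule}
The procedure uses $\Gamma$, a tolerance $\eta$, a constant $c\in(0,1)$ and an integer $L\ge2$.

\medskip
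\noindent\textbf{Stage 1:} Let $j_d$ be the least positive integer with $2^{j_d}\ge\log(1/d)$. Observe successive disjoint blocks of sizes $2^j$, $j=j_d,j_d+1,\ldots$. Let $M_j$ be the largest income in block $j$, and let $\wh\lambda_j$ be the value of $\wh\nu/\bar X^2$ computed from that block. Say that the block \emph{passes} if $M_j>0$ and
\begin{equation}
\wh\lambda_j\,\eta(2^j)\,M_j\le c\,d\,2^j.
\label{pass}
\end{equation}
End the stage at the first block $J$ that passes, and put $u=M_J$.

\medskip
\noindent\textbf{Stage 2:} Observe $n=\lceil2^J/\eta(2^J)^2\rceil$ new incomes. From these alone compute $\wh\nu$ and the averages $\wh\mu_u$, $\wh\pi$ and $\wh\ell$ of $\min(X,u)$, $I(X>u)$ and $\log_+(X/u)$, respectively. Let $\wh\gamma$ be the point of $\Gamma$ nearest to $\wh\ell/\wh\pi$, with $\wh\gamma=\gamma_0$ if $\wh\pi=0$. Put
\begin{equation}
\wt\mu=\wh\mu_u+u\,\wh\pi\,\frac{\wh\gamma}{1-\wh\gamma},\qquad \wt G=1-\frac{\wh\nu}{\wt\mu},
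\label{tilde}
\end{equation}
with $\wt G=0$ if $\wt\mu=0$.

\medskip
\noindent\textbf{Stage 3:} Let $n_0$ be the total number of observations taken so far. Continue one at a time, computing $\wh G_k$ from all $k$ observations, and stop at
\begin{equation}
N_d=\min\Big(Ln_0,\ \inf\{k\ge n_0:|\wh G_k-\wt G|\le d/2\}\Big).
\label{rule}
\end{equation}
Report the interval $\wh G_{N_d}\pm d$.

\begin{theorem}
\label{t:upper}
There are constants $c$, $L$ and $A_0$, depending only on $\alpha$, $\Gamma$ and $b$, with the following property. For every tolerance $\eta$ and every $t_0\ge2$ there is $d_0>0$ such that the rule \eqref{rule} satisfies
\[
P_F(|\wh G_{N_d}-G_F|<d)\ge1-\alpha\qquad\text{and}\qquad E_F(N_d)\le A_0\,n_d^*(F)
\]
for all $d\le d_0$ and all $F\in\cF(\eta,t_0)$.
\end{theorem}

If $t_0$ is known, running the rule with margin $\min(d,d_0)$ guarantees the coverage for every $d$. Also, $A_0$ depends on neither $\eta$ nor $t_0$. By \eqref{ratio}, a small constant tolerance therefore makes $E(N_d)/C_d$ small under regular variation alone. A pilot sample can be used to choose $\Gamma$ and to recognize the finite variance case. This gives the next result.

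\begin{theorem}
\label{t:single}
For every $\rho>0$ there is a stopping rule $N_d$, depending only on $\alpha$ and $\rho$, with both of the following properties as $d\downarrow0$.
\begin{itemize}
\item[(i)] If $E(X^2)<\infty$ and $\xi>0$, then $N_d/C_d\to1$ in probability, $E(N_d)/C_d\to1$, and $P(|\wh G_{N_d}-G_F|\le d)\to1-\alpha$.
\item[(ii)] If $F\in\cR_\gamma$ for some $\gamma\in(1/2,1)$, then
\[
\liminf P(|\wh G_{N_d}-G_F|\le d)\ge1-\alpha\qquad\text{and}\qquad\limsup E(N_d)/C_d\le\rho.
\]
\end{itemize}
\end{theorem}

\section{Bounds for Arbitrary Procedures}
A valid procedure can be made very cheap at one chosen distribution $F_0$, by testing for $F_0$ and reporting $G_{F_0}$ on acceptance. So a lower bound must either assume uniform coverage or allow some exceptional distributions. We give both versions.

Fix $\gamma\in\Gamma$ and a tolerance $\eta$. Let $\cB$ be the open unit ball, for the supremum norm, in the Banach space of continuous functions on $[0,\infty)$ that vanish at infinity. For $h\in\cB$, define $F_h$ by
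\begin{equation}
U_h(t)=\exp\Lambda_h(\log t),\qquad \Lambda_h(v)=\int_0^v\{\gamma+\eta(e^x)h(x)\}\,dx.
\label{sub}
\end{equation}
Each $F_h$ belongs to $\cF(\eta,2)\cap\cR_\gamma$. If $h$ has compact support, then $F_h$ is exactly Pareto above some income. Such $h$ are dense in every open subset of $\cB$. We write $P_h$, $E_h$ and $G_h$ for quantities under $F_h$.

\begin{theorem}
\label{t:lower}
Let $(N_d,T_d)$ be any procedure with $\liminf_{d\downarrow0}P_h(|T_d-G_h|\le d)>0$ for every $h\in\cB$. There is an open dense set $\cO\subset\cB$ such that the following hold for every $h\in\cO$.
\begin{itemize}
\item[(i)] $\liminf_{d\downarrow0}E_h(N_d)/n_d^*(F_h)>0$.
\item[(ii)] If $\eta$ is constant, there is $A_h<\infty$ such that
\[
\liminf_{d\downarrow0}P_h(N_d>KC_d)\ge\exp(-K^{A_h})\qquad\text{for every }K\ge2.
\]
\end{itemize}
If there is $d_1>0$ such that the coverage is at least $1-\alpha$ for all $h\in\cB$ and $d\le d_1$, then one can take $\cO=\cB$. In that case the lower limit in (i) is bounded below on $\{\|h\|\le1/2\}$ by a positive constant depending only on $\alpha$, $\Gamma$ and $b$.
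\end{theorem}

Thus the order $n_d^*$ in Theorem \ref{t:upper} cannot be improved by any choice of estimator and stopping rule, even if $\gamma$ is known. Part (ii) has the following consequence.

\begin{corollary}
\label{c:none}
Fix $\gamma\in(1/2,1)$.
\begin{itemize}
\item[(i)] There is no stopping rule such that, for every $F\in\cR_\gamma$, the ratio $N_d/C_d$ converges in probability to a constant $r(F)\in(0,\infty)$.
\item[(ii)] No procedure valid on $\cR_\gamma$ has $N_d/C_d\to0$ in probability for every $F\in\cR_\gamma$.
\end{itemize}
\end{corollary}

Part (i) involves no coverage requirement. It applies equally to estimating the mean, since the optimal fixed sample size for the mean is asymptotic to $\lambda^{-1/(1-\gamma)}C_d$. So the randomness of the limiting stopping time in \citet{BGY} cannot be removed over the whole domain of attraction.

For lighter tails the classical benchmark is the right one. The next result is an asymptotic counterpart of the theorem of \citet{SW}, proved by a standard Bayesian argument. We include it to locate the transition.

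\begin{theorem}
\label{t:light}
If $0<\gamma<1/2$, every procedure valid on $\cR_\gamma$ satisfies
\[
\sup_{F\in\cR_\gamma}\limsup_{d\downarrow0}E_F(N_d)/C_d\ge1.
\]
\end{theorem}

Together these results give
\begin{equation}
\inf_{\text{valid on }\cR_\gamma}\ \sup_{F\in\cR_\gamma}\ \limsup_{d\downarrow0}\frac{E_F(N_d)}{C_d}=
\begin{cases}
1,\ \text{attained},&0<\gamma<1/2,\\
0,\ \text{not attained},&1/2<\gamma<1.
\end{cases}
\end{equation}
This holds whether the infimum is over all procedures or only over those with $T_d=\wh G_{N_d}$.

\section{Concluding Remarks}
For Pareto-type incomes with exponent above 2, sequential sampling can do no more than make up for not knowing $C_d$. For exponents between 1 and 2, no stopping rule can track $C_d$ over the whole class, but a suitable rule needs only an arbitrarily small fraction of it on average. The number of observations really required is $n_d^*$, and it is governed by what the investigator is prepared to assume about the accuracy of the Pareto approximation.

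The results have some limitations. We have not treated the boundary case of exponent 2 with infinite variance, or designs other than simple random sampling. The coverage in Theorem \ref{t:single}(ii) is at least nominal, and need not converge to $1-\alpha$. That theorem is pointwise in $F$, so the margin at which the saving appears depends on $F$. Finally, the constants produced by our proofs are conservative and have not been calibrated by simulation. An investigator who does not need the ordinary estimator can omit Stage 3, because the proof of Theorem \ref{t:upper} shows that $\wt G\pm d$ already has the required coverage.

\section{Appendix}
We use two standard inequalities. If $\zeta_i$ are independent and centered and $1\le p\le2$, then
\begin{equation}
E\Big|\sum\zeta_i\Big|^p\le2\sum E|\zeta_i|^p
\label{vbe}
\end{equation}
\citep{vBE}. Also, $\wh\nu_k$ is a reverse martingale with variance at most $2E\min(X_1,X_2)^2/k$ \citep{Lee}, so that
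\begin{equation}
P\Big(\sup_{k\ge n}|\wh\nu_k-\nu|>\epsilon\Big)\le\frac{2E\min(X_1,X_2)^2}{n\epsilon^2}.
\label{max}
\end{equation}

\subsection{Proof of Theorem \ref{t:upper}}
The procedure, the class $\cF(\eta,t_0)$ and the function $w$ are invariant under a change of the unit of income. So in this subsection we take $F\in\cF(\eta,t_0)$ with $\mu=1$, and then $\lambda=\nu\le1$. We write $X_i=U(Y_i)$, where the $Y_i$ are independent and $P(Y_i>y)=1/y$ for $y\ge1$. Put $p=1+\kappa$.

The letter $A$ denotes constants that depend only on $\Gamma$ and $b$. The phrase ``for small $d$'' and the symbol $o(1)$ are uniform over $\cF(\eta,t_0)$, but may depend on $\eta$, $t_0$ and the other constants that have been fixed.

\begin{lemma}
\label{l:basic}
\begin{itemize}
\item[(a)] For $t\ge t_0$ and $s\ge1$,
\[
e^{-\kappa}s^{1/2+\kappa}\le\frac{U(st)}{U(t)}\le e^\kappa s^{1-\kappa},\qquad s^{-1-b}\le\frac{w(st)}{w(t)}\le e^\kappa s^{-\kappa}.
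\]
\item[(b)] $U(t_0)$ and $\nu$ are bounded away from zero, and $E(X^p)$ and $E\min(X_1,X_2)^2$ are bounded above, by constants depending only on $\Gamma$ and $t_0$.
\item[(c)] There is $t_1=t_1(\Gamma,t_0)\ge t_0$ such that, for $t\ge t_1$, we have $U(t)\ge4$ and
\[
E\min(X,U(t))^2\le AU(t)^2/t,\qquad E(X-U(t))_+^p\le AU(t)^p/t.
\]
\item[(d)] For small $d$, $w(t_d)=d$ and $d^{1/(1+b)}t_d$ is bounded away from zero. Moreover $d^2n_d^*\to\infty$ uniformly. For fixed $K\ge1$ and small $d$,
\[
n_{Kd}^*\le n_d^*\le(eK^{1/\kappa})^{1+2b}\,n_{Kd}^*.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{tail}, the definition of a tolerance, and the inclusion $[\gamma-\kappa,\gamma+\kappa]\subset[1/2+\kappa,1-\kappa]$.

Since $1=\int_1^\infty U(y)y^{-2}dy$, part (a) gives $U(t_0)/t_0\le1\le U(t_0)(1+e^\kappa/\kappa)$. Also $\nu\ge U(t_0)/t_0^2$. The two moments in (b) are $\int U(y)^py^{-2}dy$ and $2\int U(y)^2y^{-3}dy$. They are bounded by (a), because $p(1-\kappa)<1$ and $2(1-\kappa)<2$.

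For $t_0\le y\le t$ we have $U(y)\le e^\kappa(y/t)^{1/2+\kappa}U(t)$. Hence
\[
E\min(X,U(t))^2\le U(t_0)^2+\Big(\frac{e^{2\kappa}}{2\kappa}+1\Big)\frac{U(t)^2}{t}.
\]
By (a) and (b), $U(t)^2/t\ge U(t_0)^2$ and $U(t)\ge4$ once $t$ exceeds some $t_1(\Gamma,t_0)$. The last bound in (c) follows by integrating $U(y)^p\le e^{p\kappa}(y/t)^{1-\kappa^2}U(t)^p$ against $y^{-2}dy$ over $y>t$.

By (a), $w(t)\to0$, and $t_d\ge t_0\{w(t_0)/d\}^{1/(1+b)}$ when $d\le w(t_0)$. The function $w$ is left continuous and has only upward jumps, so $w(t_d)=d$. Therefore $d^2n_d^*=\lambda^2U(t_d)^2/t_d\to\infty$. Finally, (a) gives $t_{Kd}\le t_d\le eK^{1/\kappa}t_{Kd}$. The function $t/\eta(t)^2$ is increasing, and it grows by a factor of at most $s^{1+2b}$ when $t$ is multiplied by $s\ge1$. This proves (d).
\end{proof}

Let $Y_j^*$ be the largest $Y_i$ in block $j$, so that $M_j=U(Y_j^*)$. We regard the blocks as fixed disjoint segments of the infinite sequence. They are then defined for all $j\ge j_d$ and are independent.

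\begin{lemma}
\label{l:stage1}
Let $s=t_{cd}$. For each $\delta>0$ there is $R=R(\delta,\Gamma)\ge1$ such that, for small $d$,
\[
P\big(2^J\text{ and }Y_J^*\text{ both lie in }[s/R,Rs]\big)\ge1-\delta.
\]
Moreover, the size $n$ of Stage 2 satisfies $E(n)\le An_{cd}^*$ for small $d$.
\end{lemma}

\begin{proof}
For small $d$ we have $t_0\le2^{j_d}\le s$. Write $m=2^j$ and $x_j=Y_j^*/m$. For all $x>0$,
\begin{equation}
P(x_j\le x)\le e^{-1/x}\le x,\qquad P(x_j\ge x)\le1/x.
\label{xj}
\end{equation}
Let $B_j$ be the event that $Y_j^*\ge t_0$ and $\lambda/2\le\wh\lambda_j\le2\lambda$. By \eqref{vbe}, \eqref{max} and Lemma \ref{l:basic}(b), $P(B_j^c)=O(m^{-\kappa})$ uniformly. Thus $\sum_{j\ge j_d}P(B_j^c)=o(1)$.

On $B_j$, Lemma \ref{l:basic}(a) gives
\[
e^{-\kappa}\min(x_j,1)\le M_j/U(m)\le e^\kappa\max(x_j,1).
\]
Since $w(s)=cd$, inequality \eqref{pass} reads $(\wh\lambda_j/\lambda)M_j/U(m)\le w(s)/w(m)$. Using Lemma \ref{l:basic}(a), \eqref{xj} and $2e^{2\kappa}<3$, we obtain
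\begin{align}
P(B_j,\ \text{block $j$ passes})&\le3(m/s)^\kappa\qquad(m\le s),\label{early}\\
P(B_j,\ \text{block $j$ fails})&\le3(s/m)^\kappa\qquad(m\ge s).\label{late}
\end{align}
Let $R_1\ge2$. Sum \eqref{early} over $m<s/R_1$, and apply \eqref{late} to the block with $R_1s/2<m\le R_1s$. This gives
\[
P(2^J\notin[s/R_1,R_1s])\le\frac{3R_1^{-\kappa}}{1-2^{-\kappa}}+3(2/R_1)^\kappa+o(1).
\]
Choose $R_1$ so that the first two terms add up to at most $\delta/3$. At most $2\log_2R_1+1$ blocks have size in $[s/R_1,R_1s]$. By \eqref{xj}, for $R_2$ large all of them have $x_j\in[1/R_2,R_2]$ with probability at least $1-\delta/3$. Take $R=R_1R_2$.

By \eqref{late}, there is $R_0=R_0(\Gamma,b)$ such that, for small $d$, each block with $m\ge R_0s$ fails with probability at most $2^{-2-2b}$. By independence, $E\max(1,2^J/s)^{1+2b}\le A$. Since $n\le2\max(1,2^J/s)^{1+2b}n_{cd}^*$, the last assertion follows.
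\end{proof}

\begin{lemma}
\label{l:stage2}
Let $y\ge t_1$, $u=U(y)$ and $n$ be nonrandom. The estimator $\wt\mu$ of \eqref{tilde}, based on $n$ observations, satisfies
\[
E|\wt\mu-1|\le Au\,\{\eta(y)/y+(ny)^{-1/2}\}.
\]
\end{lemma}

\begin{proof}
Write $\eta=\eta(y)$, $f(\gamma)=\gamma/(1-\gamma)$ and $\epsilon=\eta/y+(ny)^{-1/2}$. If $Y\le y$, then $X\le u$. Given $Y>y$, the variable $S=\log(Y/y)$ is standard exponential, and \eqref{tail} says that
\[
|\log(X/u)-\gamma S|\le\eta(1+S).
\]
In particular $X>u$ when $S>2\eta$, and $|X/u-e^{\gamma S}|\le\eta(1+S)e^{\kappa+(1-\kappa)S}$. Since $E(e^{\gamma S})-1=f(\gamma)$, we get
\begin{gather*}
e^{-2\eta}/y\le P(X>u)\le1/y,\qquad|E\log_+(X/u)-\gamma/y|\le2\eta/y,\\
E\log_+^2(X/u)\le A/y,\qquad|E(X-u)_+-uf(\gamma)/y|\le Au\eta/y.
\end{gather*}
The first three bounds give $E|\wh\pi-1/y|+E|\wh\ell-\gamma/y|\le A\epsilon$. Projection on $\Gamma$ does not increase the distance to $\gamma$, so $\wh\pi|\wh\gamma-\gamma|\le|\wh\ell-\gamma\wh\pi|$. As $f$ is bounded and Lipschitz on $\Gamma$,
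\[
E|\wh\pi f(\wh\gamma)-f(\gamma)/y|\le A\,E|\wh\ell-\gamma\wh\pi|+A\,E|\wh\pi-1/y|\le A\epsilon.
\]
Hence $u\wh\pi f(\wh\gamma)$ estimates $E(X-u)_+$ with mean absolute error at most $Au\epsilon$. By Lemma \ref{l:basic}(c), $\wh\mu_u$ estimates $E\min(X,u)$ with mean absolute error at most $Au(ny)^{-1/2}$. The two targets add up to $\mu=1$.
\end{proof}

\begin{lemma}
\label{l:cross}
For each $\delta>0$ there is an integer $L_0=L_0(\delta,\Gamma)$ such that, for every integer $k_0\ge t_1$,
\[
P\big(|\bar X_k-1|\le1/k\text{ for some }k\in(k_0,L_0k_0]\big)\ge1-\delta.
\]
\end{lemma}

\begin{proof}
No constant in this proof depends on $b$. Let $W_k=\sum_{i\le k}(X_i-1)$ with $k\ge t_1$. Split $X_i$ into $\min(X_i,U(k))$ and $(X_i-U(k))_+$. Lemma \ref{l:basic}(c) and \eqref{vbe} give $(E|W_k|^p)^{1/p}\le AU(k)$.

For a lower bound, let $X_i'$ be independent copies of the $X_i$. Since $U(k)\ge4$,
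\[
P(|X_i-X_i'|\ge U(k)/2)\ge P(Y_i\ge k)P(X_i'\le2)\ge1/(2k).
\]
Given their absolute values, the differences $X_i-X_i'$ have independent symmetric signs. Jensen's inequality therefore gives
\[
E|W_k|\ge\tfrac12E\Big|\sum_{i\le k}(X_i-X_i')\Big|\ge\tfrac12E\max_{i\le k}|X_i-X_i'|\ge\tfrac14(1-e^{-1/2})U(k)\ge\frac{U(k)}{12}.
\]
As $E(W_k)=0$, its positive and negative parts both have mean at least $U(k)/24$. By H\"older's inequality there is $a=a(\Gamma)>0$ with
\begin{equation}
P(W_k>U(k)/48)\ge a,\qquad P(W_k<-U(k)/48)\ge a.
\label{signs}
\end{equation}

For an integer $Q\ge2$, put $k_i=Q^ik_0$ and $v_i=U(k_i-k_{i-1})/48$. By Markov's inequality and Lemma \ref{l:basic}(a),
\[
P(|W_{k_{i-1}}|>v_i)\le A(Q-1)^{-1/2}.
\]
Choose $l$ with $(1-a)^l\le\delta/4$, and then $Q$ with $2lA(Q-1)^{-1/2}\le\delta/2$. The increments $W_{k_i}-W_{k_{i-1}}$ are independent, and \eqref{signs} applies to each. So with probability at least $1-\delta$ there are indexes $1\le i\le l<i'\le2l$ with $W_{k_i}>0>W_{k_{i'}}$. Every step of $W$ is at least $-1$. Hence the first $k>k_i$ with $W_k\le0$ has $|W_k|\le1$. Take $L_0=Q^{2l}$.
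\end{proof}

We now prove the theorem. Take $\delta=\alpha/4$, and let $R$ and $L_0$ be given by Lemmas \ref{l:stage1} and \ref{l:cross}. Neither depends on $c$. Let $\Omega$ be the event in Lemma \ref{l:stage1}. It is determined by Stage 1, and the observations of Stage 2 are independent of that stage. On $\Omega$, with $y=Y_J^*$ and $s=t_{cd}$,
\begin{equation}
U(y)\le e^\kappa RU(s),\qquad\eta(y)\le R^b\eta(s),\qquad R^{-1-2b}\le n/n_{cd}^*\le2R^{1+2b}.
\label{onOmega}
\end{equation}
For small $d$ we also have $y\ge s/R\ge t_1$. Lemma \ref{l:stage2} then gives, on $\Omega$,
\[
\nu\,E(|\wt\mu-1|\mid\text{Stage 1})\le AR^{2+b}w(s)=AR^{2+b}cd.
\]
Choose $c\in(0,1)$ with $16AR^{2+b}c\le\delta$. Then $P(\Omega,\ \nu|\wt\mu-1|>d/16)\le\delta$. By \eqref{max} and Lemma \ref{l:basic}(d), the Stage 2 statistic $\wh\nu$ satisfies $P(\Omega,\ |\wh\nu-\nu|>d/16)=o(1)$. We use the elementary bound
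\begin{equation}
|x'/x-\nu|\le2|x'-\nu|+2\nu|x-1|\qquad(x\ge1/2).
\label{elem}
\end{equation}
Since $\nu$ is bounded away from zero, it shows that
\begin{equation}
P(\Omega,\ |\wt G-G_F|\le d/4)\ge1-2\delta-o(1).
\label{goodtilde}
\end{equation}

Put $k_0=\lceil4R^{1+2b}n_{cd}^*\rceil$ and $L=\lceil5R^{2+4b}L_0\rceil$. Stage 1 uses fewer than $2^{J+1}\le n$ observations, so $n\le n_0\le2n$. By \eqref{onOmega}, the nonrandom interval $(k_0,L_0k_0]$ is contained in $[n_0,Ln_0]$ on $\Omega$. Since $d^2k_0\to\infty$, Lemma \ref{l:cross}, \eqref{max} and \eqref{elem} give
\begin{equation}
P\big(|\wh G_k-G_F|\le d/4\text{ for some }k\in(k_0,L_0k_0]\big)\ge1-\delta-o(1).
\label{goodk}
\end{equation}
If the events in \eqref{goodtilde} and \eqref{goodk} both occur, the inequality in \eqref{rule} is met by time $Ln_0$. Then
\[
|\wh G_{N_d}-G_F|\le|\wh G_{N_d}-\wt G|+|\wt G-G_F|\le3d/4.
\]
This has probability at least $1-3\delta-o(1)$, which exceeds $1-\alpha$ for small $d$. Finally, Lemmas \ref{l:stage1} and \ref{l:basic}(d) give
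\[
E(N_d)\le2L\,E(n)\le2LA(ec^{-1/\kappa})^{1+2b}n_d^*.
\]
The constants $c$, $L$ and the last coefficient depend only on $\alpha$, $\Gamma$ and $b$. \qed

\subsection{Proof of Theorem \ref{t:single}}
\emph{Construction.} For $i\ge5$ let $\Gamma_i=[1/2+1/i,\,1-1/i]$. Apply Theorem \ref{t:upper} with $\Gamma_i$, with $b=0$, and with $\alpha/2$ in place of $\alpha$, and call the constants $c_i$ and $L_i$. By \eqref{ratio} we can choose a constant tolerance $\eta_i$ so small that the resulting rule $N^{(i)}$ satisfies
\begin{equation}
\limsup_{d\downarrow0}P(|\wh G_{N^{(i)}}-G_F|>d)\le\frac\alpha2,\qquad\limsup_{d\downarrow0}\frac{E(N^{(i)})}{C_d}\le\frac\rho2
\label{each}
\end{equation}
for all $F\in\cR_\gamma$ with $\gamma\in\Gamma_i$. All these rules are applied to the same sequence $X_1,X_2,\ldots$.

It suffices to define $N_d$ for small $d$. Let $m=\lceil1/d\rceil$. Let $I_d$ be the largest integer such that $\max(i,L_i,1/c_i,1/\eta_i)\le\sqrt{\log m}$ for all $5\le i\le I_d$. Then $I_d\to\infty$. From the first $m$ observations compute
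\[
\check\gamma=\frac{\log\max_{k\le m}X_k}{\log m},\qquad
\wh\varphi_k=\frac{\wh\nu_m}{\bar X_m^2}X_k-\frac{2}{m\bar X_m}\sum_{l\le m}\min(X_k,X_l).
\]
Let $V_m^2$ be the empirical variance, with divisor $m$, of $\wh\varphi_1,\ldots,\wh\varphi_m$. If $\bar X_m=0$, put $V_m=0$ and $\check\gamma=-\infty$. Define $N_d$ as follows.
\begin{itemize}
\item If $\check\gamma<1/2+1/I_d$, let $N_d$ be $N^{(0)}=\max(m,\lceil z_{\alpha/2}^2V_m^2/d^2\rceil)$.
\item If $\check\gamma\in\Gamma_{I_d}$, select the least $i\ge5$ with $\check\gamma\in\Gamma_i$, and let $N_d=\max(m,N^{(i)})$.
\item If $\check\gamma>1-1/I_d$, let $N_d=m$.
\end{itemize}
The choice is made at time $m$ and $N_d\ge m$, so $N_d$ is a stopping time.

\emph{Two rough bounds.} Since $|\wh\varphi_k|\le3X_k/\bar X_m$,
\begin{equation}
V_m^2\le\frac{9}{m\bar X_m^2}\sum_{k\le m}X_k^2\le9m.
\label{Vbound}
\end{equation}
Next suppose $E(X^r)<\infty$ for some $r\in(1,2]$, and let $K$ denote constants depending only on $F$ and $r$. Under the rule $N^{(i)}$, block $j$ fails with probability at most
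\[
P(M_j=0\text{ or }\wh\lambda_j>2\lambda)+2^jE(X^r)\Big(\frac{2\lambda}{c_id2^j}\Big)^r.
\]
The first term tends to zero as $j\to\infty$, so the sum is at most $1/8$ when $2^j\ge K(c_id)^{-r/(r-1)}$. By independence of the blocks, $\{E(4^J)\}^{1/2}\le K(c_id)^{-r/(r-1)}$. Since $N^{(i)}\le4L_i\eta_i^{-2}2^J$, the Cauchy--Schwarz inequality shows that every event $D$ satisfies
\begin{equation}
\sum_{i=5}^{I_d}E(N^{(i)};D)\le K(\log m)^K\,d^{-r/(r-1)}P(D)^{1/2}.
\label{rough}
\end{equation}

\emph{(i)} Let $D=\{\check\gamma\ge1/2+1/I_d\}$. Then
\[
P(D)\le E(X^2)\,m^{-2/I_d}\le E(X^2)\exp(-2\sqrt{\log m}).
\]
By \eqref{rough} with $r=2$, $E(N_d;D)=o(d^{-2})$. Off $D$ we have $N_d=N^{(0)}$.

If $F_m$ is the empirical distribution function, then
\[
\sup_x\Big|m^{-1}\sum_{l\le m}\min(x,X_l)-E\min(x,X)\Big|\le\int_0^\infty|F_m-F|\to0\quad\text{almost surely}.
\]
Together with the strong laws for $\bar X_m$, $\wh\nu_m$ and the second moment, this gives $V_m^2\to\xi^2$ almost surely. By \eqref{Vbound},
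\[
V_m^2\le36\mu^{-2}m^{-1}\sum_{k\le m}X_k^2+9m\,I(\bar X_m<\mu/2).
\]
The first term is uniformly integrable. The second has mean tending to zero, since the lower tail of an average of nonnegative variables is exponentially small. Hence $N^{(0)}/C_d\to1$ in $L^1$, and so $N_d/C_d\to1$ in $L^1$.

U-statistics with square integrable kernels satisfy the central limit theorem at any random index whose ratio to a deterministic sequence tending to infinity converges in probability to one \citep{Spr}. Apply this to linear combinations of $\wh\nu_n$ and $\bar X_n$, and use the delta method. It follows that $\sqrt{C_d}(\wh G_{N_d}-G_F)$ converges in law to $N(0,\xi^2)$, so the coverage tends to $1-\alpha$.

\emph{(ii)} Let $i_0$ be the least $i\ge5$ with $\gamma\in\Gamma_i$. There is $\epsilon\in(0,\gamma-1/2)$ such that, for small $d$, the index $i_0$ or $i_0+1$ is selected whenever $|\check\gamma-\gamma|\le\epsilon$. Since $1-F(x)=x^{-1/\gamma+o(1)}$,
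\[
P(\check\gamma>\gamma+\epsilon)\le m^{-\epsilon/\gamma+o(1)},\qquad P(\check\gamma<\gamma-\epsilon)\le\exp(-m^{\epsilon/\gamma+o(1)}).
\]
By \eqref{Vbound}, $N^{(0)}=O(d^{-3})$, so the branch $N^{(0)}$ contributes $o(1)$ to $E(N_d)$. Apply \eqref{rough} with $D=\{|\check\gamma-\gamma|>\epsilon\}$, taking $r<1/\gamma$ so close to $1/\gamma$ that
\[
\frac r{r-1}<\frac1{1-\gamma}+\frac{\epsilon}{2\gamma}.
\]
The right side of \eqref{rough} is then $o(C_d)$. Also $m=o(C_d)$. Thus
\[
E(N_d)\le E(N^{(i_0)})+E(N^{(i_0+1)})+o(C_d).
\]
By Lemmas \ref{l:stage1} and \ref{l:basic}(d), both of these rules exceed $m$ with probability tending to one. So $N_d$ equals one of them with probability tending to one. Both assertions now follow from \eqref{each}. \qed

\subsection{Proofs of Theorem \ref{t:lower} and Corollary \ref{c:none}}
We no longer normalize the mean. Under $F_h$, $\log X$ has the law of $\Lambda_h(S)$ with $S$ standard exponential, and $1/2\le\Lambda_h'\le1-\kappa$. Hence
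\begin{equation}
\mu_h=\int_0^\infty e^{\Lambda_h(v)-v}dv,\qquad\nu_h=2\int_0^\infty e^{\Lambda_h(v)-2v}dv.
\label{munu}
\end{equation}
In particular $1\le\nu_h\le\mu_h\le1/\kappa$ and $\kappa^2\le\lambda_h\le1$. Write $\chi^2(h',h)=E_h(dF_{h'}/dF_h-1)^2$.

\begin{lemma}
\label{l:chi}
Let $t\ge1$. If $h,h'\in\cB$ agree on $[0,\log t]$ and $\sup|\Lambda_h-\Lambda_{h'}|\le D$, then
\[
\chi^2(h',h)\le(e^{2D+4\eta(t)}-1)^2/t.
\]
\end{lemma}

\begin{proof}
The density of $\log X$ at $z$ is $e^{-v}/\Lambda_h'(v)$, where $v=\Lambda_h^{-1}(z)$. The two densities agree for $z\le\Lambda_h(\log t)$, and the remaining set has probability $1/t$. On that set, $v$ and $v'=\Lambda_{h'}^{-1}(z)$ both exceed $\log t$, and $|v-v'|\le2D$. The slopes $\Lambda_h'(v)$ and $\Lambda_{h'}'(v')$ are at least $1/2$ and differ by at most $2\eta(t)$. So the logarithm of the density ratio is at most $2D+4\eta(t)$ in absolute value.
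\end{proof}

\begin{lemma}
\label{l:local}
For $\beta,r\in(0,1]$ there is $a=a(\beta,r,\Gamma,b)\in(0,1]$ with the following property. Suppose that the open ball of radius $r$ about $h$ lies in $\cB$, and that the coverage is at least $\beta$ on this ball for all $d\le d_1$. Then
\[
P_h\big(N_d>a\,n_d^*(F_h)\big)\ge\beta/2\qquad(d\le d_2),
\]
where $d_2>0$ depends only on $\beta$, $r$, $\Gamma$, $b$, $\eta$ and $d_1$.
\end{lemma}

\begin{proof}
Let $K\ge1$ be a constant to be chosen, and put $t=t_{Kd}(F_h)$. By Lemma \ref{l:basic}(d), $t\ge4/\kappa^2$ for small $d$, uniformly in $h$. Let $g$ be the symmetric tent function of height one on $[\log t,\log t+1]$. For $0\le x\le r/2$,
\[
\Lambda_{h+xg}=\Lambda_h+x\psi,\qquad\psi(v)=\int_0^v\eta(e^y)g(y)\,dy.
\]
The function $\psi$ vanishes up to $\log t$, lies between $0$ and $\eta(t)$, and is at least $e^{-b}\eta(t)/2$ beyond $\log t+1$. Denote derivatives in $x$ by dots. From \eqref{munu},
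\[
\dot\mu\ge\frac{e^{-1-b}\eta(t)U_h(t)}{2t},\qquad0\le\dot\nu\le\frac2t\,\dot\mu.
\]
Since $\eta(t)U_h(t)/t\ge w(t)=Kd$, it follows that
\[
\dot G=\lambda\dot\mu-\dot\nu/\mu\ge\kappa^2\dot\mu/2\ge a_0Kd,\qquad a_0=\kappa^2e^{-1-b}/4.
\]
Let $l=\lceil4/\beta\rceil$ and $h_i=h+irg/(2l)$ for $1\le i\le l$. Choose $K$ so that $a_0Kr/(2l)>2$. Then the intervals $[G_{h_i}-d,G_{h_i}+d]$ are disjoint.

By Lemma \ref{l:chi}, $\chi^2(h_i,h)\le A\eta(t)^2/t=A/n_{Kd}^*$. By Pinsker's inequality, the laws of $n$ observations under $h_i$ and $h$ are within total variation distance $\{n\chi^2(h_i,h)/2\}^{1/2}$. This is at most $\beta/4$ for $n=\lfloor a_1n_{Kd}^*\rfloor$, where $a_1=\beta^2/(8A)$. The event
\[
\{N_d>n\}\cup\{N_d\le n,\ |T_d-G_{h_i}|\le d\}
\]
depends only on the first $n$ observations and the randomization. It has probability at least $\beta$ under $h_i$. Therefore
\[
3\beta/4\le P_h(N_d>n)+P_h(|T_d-G_{h_i}|\le d).
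\]
By disjointness, the average of the last term over $i$ is at most $1/l\le\beta/4$. Hence $P_h(N_d>a_1n_{Kd}^*)\ge\beta/2$. Lemma \ref{l:basic}(d) compares $n_{Kd}^*$ with $n_d^*$ and completes the proof.
\end{proof}

We now prove Theorem \ref{t:lower}. The sets
\[
\cB_i=\{h\in\cB:P_h(|T_d-G_h|\le d)\ge1/i\text{ for all }d\le1/i\},\qquad i\ge1,
\]
cover $\cB$ by hypothesis. We check that they are closed in $\cB$. Let $h_k\in\cB_i$ converge to $h\in\cB$. The densities converge pointwise, so $F_{h_k}\to F_h$ in total variation. By \eqref{munu} and dominated convergence, $G_{h_k}\to G_h$. Fix $d\le1/i$, an integer $n$ and $\epsilon>0$. For large $k$, the event
\[
\{N_d>n\}\cup\{N_d\le n,\ |T_d-G_h|\le d+\epsilon\}
\]
has probability at least $1/i$ under $h_k$. It involves only $n$ observations, so the same is true under $h$. Letting $n\to\infty$ and $\epsilon\downarrow0$ gives $h\in\cB_i$.

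By Baire's theorem, the union $\cO$ of the interiors of the $\cB_i$ is open and dense in $\cB$. So each $h\in\cO$ is the center of a ball in $\cB$, of some radius $2r$, on which the coverage is at least some $\beta>0$ for all $d$ below a common threshold. Under uniform coverage, every $h\in\cB$ has this property with $\beta=1-\alpha$. This is the only property of $h$ that we use.

\emph{(i)} Lemma \ref{l:local} gives $E_h(N_d)\ge(a\beta/2)\,n_d^*(F_h)$ for small $d$. Under uniform coverage and for $\|h\|\le1/2$, apply the lemma with radius $1/2$ and $\beta=1-\alpha$. This proves the last assertion of the theorem.

\emph{(ii)} Let $\eta$ be constant, so that we may take $b=0$. Let $a$ be the constant of Lemma \ref{l:local} for $\beta$ and $r$. Fix $K\ge2$, and put
\[
t=t_d(F_h),\qquad H=\frac{2}{\eta r}\log\frac{K}{a\kappa^2}.
\]
For small $d$ we have $\log t>H$. Let $g$ be the symmetric tent function of height one on $[\log t-H,\log t]$, and put $h'=h+rg$. For all $t'\ge t$,
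\[
U_{h'}(t')=e^{\eta rH/2}U_h(t')=\frac{K}{a\kappa^2}\,U_h(t').
\]
Write $w_h$ and $w_{h'}$ for the functions in \eqref{nstar}. Since $\lambda_{h'}\ge\kappa^2\lambda_h$ and $U_h$ is increasing,
\[
w_{h'}(Kt/a)\ge(K/a)\,w_h(Kt/a)\ge w_h(t)=d.
\]
Thus $t_d(F_{h'})\ge Kt/a$, that is, $a\,n_d^*(F_{h'})\ge Kn_d^*(F_h)$. The ball of radius $r$ about $h'$ lies in the ball of radius $2r$ about $h$. The threshold $d_2$ in Lemma \ref{l:local} does not depend on the center, so the lemma applies to $h'$ although $h'$ varies with $d$. For small $d$ it gives
\begin{equation}
P_{h'}(N_d>n)\ge\beta/2,\qquad n=\lfloor Kn_d^*(F_h)\rfloor=\lfloor Kt/\eta^2\rfloor.
\label{alt}
\end{equation}

Apply Lemma \ref{l:chi} with $te^{-H}$ in place of $t$ and with $D=\eta rH/2$. As $\eta\le1/8$ and $r\le1$, we get $\chi^2(h',h)\le e^{2H+1}/t$. The event in \eqref{alt} involves only $n$ observations, so the Cauchy--Schwarz inequality gives
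\[
P_{h'}(N_d>n)^2\le P_h(N_d>n)\{1+\chi^2(h',h)\}^n.
\]
Consequently
\[
\liminf_{d\downarrow0}P_h\big(N_d>Kn_d^*(F_h)\big)\ge\frac{\beta^2}{4}\exp\left\{-\frac{eK}{\eta^2}\Big(\frac{K}{a\kappa^2}\Big)^{4/(\eta r)}\right\}.
\]
By \eqref{ratio}, $n_d^*/C_d$ has a positive finite limit. Replacing $K$ by a fixed multiple of $K$ and taking $A_h$ large proves (ii). \qed

\medskip
For Corollary \ref{c:none}, take $\Gamma=\{\gamma\}$ and a constant tolerance, and recall that every $F_h$ lies in $\cR_\gamma$. Part (ii) is immediate from Theorem \ref{t:lower}(ii). Suppose that a rule as in part (i) exists. After it stops, draw $\max(N_d,2)$ further observations and let $T_d$ be their sample Gini index. By \eqref{fixed} and independence, the coverage tends to $P(|Z_\gamma|\le q_\gamma r(F)^{1-\gamma})>0$ for every $F\in\cR_\gamma$. The total sample size divided by $C_d$ tends to $2r(F)$ in probability. This contradicts Theorem \ref{t:lower}(ii). \qed

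\subsection{Proof of Theorem \ref{t:light}}
Suppose that $\limsup E_F(N_d)/C_d\le\rho<1$ for all $F\in\cR_\gamma$. Fix one such $F$. Its function $\varphi$ is bounded below and tends to infinity, and its support is unbounded, so $0<\xi<\infty$. For large $M$ let $g=\min(\varphi,M)$, and define $dF_\theta\propto e^{\theta g}dF$ for $|\theta|\le\delta$. Since $g$ is bounded and eventually constant, $F_\theta\in\cR_\gamma$.

Write $G(\theta)$ and $\xi(\theta)$ for the values of $G_F$ and $\xi$ at $F_\theta$, and let $I(\theta)=\operatorname{Var}_\theta g(X)$. The functions $G'$, $\xi$ and $I$ are continuous, and $G'(0)=\operatorname{Cov}(\varphi(X),g(X))$. Subscripts $-$ and $+$ will denote infima and suprema over $|\theta|\le\delta$. Put
\[
\omega=(I_+/I_-)^{1/2},\qquad\sigma=G'_-/I_-^{1/2}.
\]
Since $G'(0)/I(0)^{1/2}\to\xi$ as $M\to\infty$, we can make $G'_-$ positive, and both $\omega$ and $\xi_+/\sigma$ arbitrarily close to one, by taking $M$ large and then $\delta$ small.

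Give $\theta$ the uniform prior on $(-\delta,\delta)$. After $n$ observations, the logarithm of the posterior density has second derivative between $-nI_+$ and $-nI_-$. Its mode converges almost surely to $\theta$, and so is eventually interior. For any $x$, the set $\{\theta:|x-G(\theta)|\le d\}$ is an interval of length at most $2d/G'_-$. Compare the posterior density with the two normal curves centered at its mode. This shows that, for large $n$, the posterior probability of any such interval is at most
\[
(1+\epsilon_n)\,\omega\,\Psi(d\sqrt n/\sigma),\qquad\Psi=2\Phi-1,
\]
where $\Phi$ is the standard normal distribution function and $\epsilon_n\to0$ almost surely. The sequence $\epsilon_n$ does not depend on $d$ or $x$. For each fixed $n$, the same posterior probability tends to zero as $d\downarrow0$, uniformly in $x$.

Optional stopping does not change the posterior. By bounded convergence, the prior average of the coverage is therefore at most $\omega E\Psi(d\sqrt{N_d}/\sigma)+o(1)$. The function $x\mapsto\Psi(\sqrt x)$ is concave, so this is at most
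\[
\frac{\omega}{2\delta}\int_{-\delta}^{\delta}\Psi\Big(d\sqrt{E_\theta N_d}\big/\sigma\Big)\,d\theta+o(1).
\]
Fatou's lemma for the coverage, and its reverse form for this bounded integrand, give
\[
1-\alpha\le\omega\,\Psi(z_{\alpha/2}\sqrt\rho\,\xi_+/\sigma).
\]
Letting $\omega$ and $\xi_+/\sigma$ approach one yields $1-\alpha\le\Psi(z_{\alpha/2}\sqrt\rho)<1-\alpha$, a contradiction. \qed

\end{document}
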